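# Reachability Set Envelope of Planar Curvature Bounded Paths by Rearrangement of the Heading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the envelope theorem of Bae, Bai, Lee and Lee. Consider all planar curves with a prescribed length, curvature bound, and initial and terminal locations and directions. The theorem states that every boundary point of the region they sweep lies on such a curve of class CCCCC, CSCCC, CCCSC or CSCSC, where pieces may be absent. The proof rearranges an arbitrary curve into three circular arcs with straight segments inserted, after which only rank computations remain. It uses neither the maximum principle nor any earlier result on reachability sets.

## 1 Introduction

Direct methods for optimal control impose path constraints at finitely many nodes, so a computed trajectory can enter a forbidden region between two of them [5]. Bae, Bai, Lee and Lee [1] detect this risk by bounding the region swept by all curvature bounded curves of a given length that join two adjacent nodes. Their mesh refinement method rests on a structure theorem for the boundary of that region [1, Theorem 10], which is the subject of this paper.

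We use the customary notation. The letter C stands for a circular arc of maximal curvature, turning either left or right, and S stands for a straight segment. A word such as CSC denotes the class of continuously differentiable concatenations of these pieces. Pieces may have length zero, so each class contains what [1] calls its subsegments.

Dubins [4] showed that shortest curvature bounded paths are of class CSC or CCC. For curves of fixed length, Cockayne and Hall [3] showed that the classes CC and CS reach the whole boundary of the set of terminal locations. Patsko, Pyatko and Fedotov [8] used the Pontryagin Maximum Principle (PMP) to show that CSC and CCC suffice when the terminal direction is recorded as well. Later work gives analytic descriptions [7] and an extension to spatial curves [2].

These results concern the endpoint of a curve, whereas the envelope theorem concerns an intermediate point. The only proof of it known to us is the one in [1]. That proof applies the PMP to an augmented six-dimensional system and separates cases according to which costates vanish. It relies on the theorem and two lemmas of [8], on the classification in [3], and on the Hausdorff continuity of reachability sets [6].

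The proof below needs only the Arzelà–Ascoli theorem, separation of convex sets in $\mathbb R^3$, and the inverse function theorem. Its starting point is that the length and displacement of a curve depend only on how long the curve travels in each direction. One inequality then turns any curve into three arcs with straight segments inserted. This step replaces both the PMP and the analysis of extremals with many switchings.

Several ideas are borrowed. Cutting the curve at the boundary point, and prolonging a two-piece part until the remainder becomes extremal, come from [1]. The manipulation of full loops appears in [1] and [8]. Recognizing an interior point by passing to another curve with the same end data is the method of [8, Lemma 2], where the condition $a+c\le b$ on three consecutive arcs also arises. Insertion of straight segments is called grafting by Saldanha and Zühlke [9], and reordering a curve by tangent direction is classical in convex geometry. The contribution here is the rearrangement in Lemma 3 and the short route from it to the theorem.

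Section 2 formulates the problem in terms of the heading. Section 3 proves three lemmas and then the envelope theorem. Section 4 concludes.

## 2 Formulation in Terms of the Heading

After scaling, the curvature bound is $1$ and the prescribed length is an arbitrary $\ell>0$. A unit speed curve is determined up to translation by its heading, and the curvature bound says that the heading is 1-Lipschitz. A *direction* is a heading modulo $2\pi$, that is, an element of $\mathbb S^1=\mathbb R/2\pi\mathbb Z$.

**Definition 1.** A *path* is a 1-Lipschitz function $\gamma:[0,T]\to\mathbb R$, where $T\ge0$. Put

$$
v(\sigma)=(\cos\sigma,\sin\sigma,1),\qquad V(\gamma)=\int_0^T v(\gamma(s))\,ds .
$$

The *data* of $\gamma$ are

$$
d(\gamma)=\big(\gamma(0),\gamma(T),V(\gamma)\big)\in\mathbb S^1\times\mathbb S^1\times\mathbb R^3 .
$$

Paths with the same data are *equivalent*. The set of data of all paths is denoted by $\mathcal A$.

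Thus $V(\gamma)$ lists the displacement and the length. The heading has slope $\pm1$ on a piece C and is constant on a piece S. Paths with matching directions are concatenated after shifting one heading by a multiple of $2\pi$, and $V$ is additive under concatenation. Hence replacing a subpath by an equivalent one does not change the data of the whole path.

**Definition 2.** Fix a terminal location $(x_f,y_f)$ and direction $\gamma_f$, and put $V_*=(x_f,y_f,\ell)$. A path is *admissible* if its data are $(0,\gamma_f,V_*)$. The swept region is

$$
\mathcal B'=\Big\{\int_0^T(\cos\gamma(s),\sin\gamma(s))\,ds\ :\ \gamma\text{ admissible},\ 0\le T\le\ell\Big\}.
$$

We will use three elementary facts.

*Closedness.* The sets $\mathcal A$ and $\mathcal B'$ are closed. Indeed, given a sequence of paths of bounded length, take their initial headings in $[0,2\pi]$ and extend them by constants to a common interval. By the Arzelà–Ascoli theorem, along a subsequence the headings converge uniformly, and the lengths and the times $T$ converge. The integrals above then converge as well.

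*Loops.* A *loop* is an arc C of length $2\pi$. It returns to its initial direction and has $V=(0,0,2\pi)$. A loop can therefore be cut out of a path and reinserted anywhere, with either orientation, without changing the data.

*Independence.* For distinct directions $\sigma,\rho,\tau$, both

$$
\{v(\sigma),v(\rho),v(\tau)\}\quad\text{and}\quad\{v(\sigma),v'(\sigma),v(\tau)\}\quad\text{are bases of }\mathbb R^3. \tag{1}
$$

The first is a basis because three points of a circle are never collinear. The second has determinant $1-\cos(\tau-\sigma)\neq0$.

## 3 The Reachability Set Envelope

### 3.1 Rearrangement into Three Arcs and Straight Segments

Write $C_aC_bC_c$ for three consecutive arcs of alternating orientation with lengths $a,b,c\ge0$.

**Lemma 3.** *Every path is equivalent to a path obtained by inserting finitely many straight segments into some $C_aC_bC_c$ with $a+c\le b$.*

**Proof.** Let $\gamma$ have initial value $\gamma_0$, terminal value $\gamma_T$, and range $[m,M]\subset\mathbb R$. By the reflection $\gamma\mapsto-\gamma$, we may assume $\gamma_0\le\gamma_T$. Let $Z$ be the path whose heading moves at unit rate from $\gamma_0$ down to $m$, up to $M$, and down to $\gamma_T$. It is a $C_aC_bC_c$ with $b-a-c=\gamma_T-\gamma_0\ge0$.

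Let $f\ge0$ be continuous on $[m,M]$, with primitive $F$. Since $|\gamma'|\le1$ almost everywhere, $\int f(\gamma(s))\,ds$ is at least the total variation of $F\circ\gamma$. Following $F\circ\gamma$ and then returning from $F(\gamma_T)$ to $F(\gamma_0)$ makes a round trip through $F(m)$ and $F(M)$, whose total variation is at least $2(F(M)-F(m))$. Therefore

$$
\int f(\gamma(s))\,ds\ \ge\ 2\int_m^M f-\int_{\gamma_0}^{\gamma_T}f\ =\ \int f(Z(s))\,ds. \tag{2}
$$

Let $K$ be the set of finite nonnegative combinations of the vectors $v(\sigma)$ with $\sigma\in[m,M]$. This convex cone is closed, because it is the cone over a compact convex set in the plane at height $1$. If a linear functional $p$ is nonnegative on $K$, then Eq. (2) with $f=p\circ v$ gives $p(V(\gamma)-V(Z))\ge0$. By separation, $V(\gamma)-V(Z)\in K$, that is,

$$
V(\gamma)=V(Z)+\sum_{j=1}^n t_j\,v(\sigma_j),\qquad n\ge0,\quad t_j>0,\quad \sigma_j\in[m,M].
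$$

For each $j$, insert a straight segment of length $t_j$ at a point where $Z$ has heading $\sigma_j$. The resulting path has the data of $\gamma$. ∎

**Remark 4.** In [1] the curvature is required to be piecewise $C^1$. This gives the same set $\mathcal B'$. Indeed, apply Lemma 3 to the parts of an admissible path before and after a given point. The result is an admissible path through that point with piecewise constant curvature.

### 3.2 Local Variations

**Definition 5.** A *chain* is a path consisting of finitely many pieces C and S. After pieces of length zero are discarded, its *joints* are its maximal straight segments and its *inflections*, the points where two arcs of opposite orientation meet.

Attach the vector $v(\sigma)$ to each inflection of direction $\sigma$. Attach the two vectors $v(\sigma)$ and $v'(\sigma)$ to each straight segment of direction $\sigma$. Let $W(\gamma)\subset\mathbb R^3$ be the span of all vectors attached to the chain $\gamma$. The chain is *free* if $W(\gamma)=\mathbb R^3$.

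**Lemma 6.** *Let $\gamma$ be a chain of positive length. There are paths $\gamma^w$, defined for small $w\in W(\gamma)$, such that $\gamma^0=\gamma$, the map $w\mapsto V(\gamma^w)$ is $C^1$, and*

$$
V(\gamma^w)=V(\gamma)+w+o(|w|).
$$

*All of them share with $\gamma$ an initial and a terminal subpath of fixed positive length. If $\gamma$ is free, then $d(\gamma)$ is an interior point of $\mathcal A$.*

**Proof.** Each attached vector is the derivative of $V$ at $\varepsilon=0$ under one of the following modifications, all defined for small $\varepsilon$ of either sign.

- Lengthen a straight segment of heading $\sigma$ by $\varepsilon$. This adds $\varepsilon v(\sigma)$ to $V$.
- On an interval inside such a segment, replace the heading by $\sigma+\varepsilon\varphi(s)$, where $\varphi$ is Lipschitz, vanishes at both ends, and has integral $1$. The derivative of $V$ is $v'(\sigma)$.
- At an inflection of heading $\sigma$, lengthen both arcs by $\varepsilon/2$. This adds $2\int_0^{\varepsilon/2}v(\sigma\pm s)\,ds$ to $V$, with the plus sign if the first arc turns left. The derivative is $v(\sigma)$.

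Choose a basis of $W(\gamma)$ among the attached vectors. Perform the corresponding modifications on disjoint closed intervals away from the ends of $\gamma$, using the coordinates of $w$ as parameters. Each modification preserves the headings at the ends of its interval, so their effects on $V$ add up. This defines $\gamma^w$.

If $\gamma$ is free, the inverse function theorem shows that the vectors $V(\gamma^w)$ cover a neighborhood of $V(\gamma)$. Any small change of the two end directions is achieved by attaching short arcs at the ends. Their contribution to $V$ is small and can be compensated by the choice of $w$. Hence $\mathcal A$ contains a neighborhood of $d(\gamma)$. ∎

### 3.3 Normal Forms of a Path

**Lemma 7.** *Every path with terminal direction $\tau$ is equivalent to a chain $\gamma$ of one of the following types:*

1. *$\gamma$ is free;*
2. *$\gamma$ is of class CC or CS;*
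3. *$\gamma$ is of class CCC or CSC, its last arc has positive length, and $W(\gamma)+\mathbb Rv(\tau)=\mathbb R^3$.*

**Proof.** Assume that the path is not equivalent to a free chain, and take the chain given by Lemma 3. If it has no joints, it is a single arc and has type 2.

Suppose that all its joints have the same direction $\sigma$. Then every arc between consecutive joints consists of whole loops. Move these loops, and all whole loops after the last joint, into the possibly empty arc before the first joint. The result is of class CSC, and its last arc is shorter than $2\pi$. If the segment or the last arc has length zero, the chain has type 2. Otherwise $\tau\ne\sigma$ in $\mathbb S^1$, and the chain has type 3 by Eq. (1).

Suppose instead that two joints have different directions. A straight segment would differ in direction from one of them and make the chain free by Eq. (1). So the chain is $C_aC_bC_c$ itself, with $a,c>0$, $a+c\le b$ and $b\notin2\pi\mathbb Z$.

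If $b>2\pi$, reverse the orientation of a loop lying strictly inside the middle arc, chosen to start in a direction different from those of the two inflections. This creates an inflection in a third direction, and hence an equivalent free chain, contrary to assumption. Thus $0<c<b<2\pi$. The two inflections and the endpoint then have the distinct directions $\sigma$, $\sigma\pm b$ and $\tau=\sigma\pm(b-c)$. The chain has type 3 by Eq. (1). ∎

**Corollary 8.** *Every boundary point of $\mathcal A$ is the data of a path of class CCC or CSC.*

**Proof.** Since $\mathcal A$ is closed, the point is the data of some path. Apply Lemma 7 to that path. Type 1 is excluded by Lemma 6. ∎

This recovers the classification of [8] for directions taken modulo $2\pi$, which is the form needed below.

### 3.4 Boundary of the Swept Region

**Theorem 9** (Bae, Bai, Lee and Lee [1])**.** *For every length $\ell>0$ and every terminal location and direction, each boundary point of $\mathcal B'$ lies on an admissible path of class CCCCC, CSCCC, CCCSC or CSCSC, where pieces may have length zero.*

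**Proof.** Let $q$ be a boundary point. Since $\mathcal B'$ is closed, some admissible path $\gamma$ passes through $q$, say at time $T$ and with heading $\tau$. Cut it there into two parts $\gamma_1$ and $\gamma_2$. Replacing either part by an equivalent path keeps $\gamma$ admissible and keeps the junction at $q$.

We may therefore assume that $\gamma_1$ has one of the types in Lemma 7. Reading a heading function backwards preserves $V$ and $W$ and exchanges the end directions. So we may also assume that $\gamma_2$, read backwards, has one of these types, which we call the type of $\gamma_2$.

*Case 1: one of the parts has type 2.* Suppose first that $\gamma_1$ is of class CC or CS. Let $\beta_t$ be $\gamma_1$ with its second piece prolonged by $t\ge0$, and let $\tau_t$ be the terminal direction of $\beta_t$. A path completes $\beta_t$ to an admissible path exactly when its data are

$$
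e(t)=\big(\tau_t,\ \gamma_f,\ V_*-V(\beta_t)\big).
$$

The map $e$ is continuous, and $e(0)=d(\gamma_2)\in\mathcal A$. For $t>\ell$ its length coordinate is negative, so $e(t)\notin\mathcal A$. Hence $e(t)$ is a boundary point of $\mathcal A$ for some $t\ge0$. By Corollary 8, this $\beta_t$ can be completed by a path of class CCC or CSC. The completed path begins with $\gamma_1$, so it passes through $q$, and it belongs to one of the four classes.

If $\gamma_2$ has type 2, it is of class CC or SC. Prolong its first piece backwards and argue in the same way.

*Case 2: both parts have type 1 or 3.* Both parts then have positive length, and

$$
W(\gamma_i)+\mathbb Rv(\tau)=\mathbb R^3,\qquad i=1,2. \tag{3}
$$

If both have type 3 and their arcs at the junction have the same orientation, these two arcs form a single C. Then $\gamma$ belongs to one of the four classes. Otherwise one part is free or the junction is an inflection of $\gamma$. We show that this would make $q$ an interior point of $\mathcal B'$.

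Vary the path and the cut in three steps, with all parameters small.

- Replace each $\gamma_i$ by $\gamma_i^{w_i}$ from Lemma 6. This leaves the heading near the junction unchanged.
- If the junction is an inflection, lengthen both arcs meeting there by $\varepsilon$. If it is not, fix $\varepsilon=0$.
- Cut the resulting path at signed arc length $\eta$ from the junction.

The initial and terminal directions of the whole path do not change. The values of $V$ on the two new parts are

$$
\Phi=\big(V(\gamma_1^{w_1})+E+H,\ \ V(\gamma_2^{w_2})+E-H\big)\in\mathbb R^6,
$$

where

$$
E=\int_0^\varepsilon v(\tau\pm s)\,ds,\qquad H=\int_0^\eta v\big(\gamma(T+s)\pm\varepsilon\big)\,ds .
$$

At an inflection, the sign is plus if $\gamma_1$ ends with a left turn and minus otherwise. The map $\Phi$ is $C^1$, and its differential at the origin is

$$
(w_1,w_2,\varepsilon,\eta)\longmapsto\big(w_1+(\varepsilon+\eta)v(\tau),\ \ w_2+(\varepsilon-\eta)v(\tau)\big).
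$$

This differential is onto $\mathbb R^6$. If the junction is an inflection, then $\varepsilon+\eta$ and $\varepsilon-\eta$ can be chosen independently, and Eq. (3) applies to each component. If one part is free, take $\varepsilon=0$. By Eq. (3), the component of the other part can be prescribed using $\eta$ and that part's $w_i$. The component of the free part can then be prescribed using its own $w_i$ alone.

By the inverse function theorem, the image of $\Phi$ contains

$$
\big(V(\gamma_1)+(\xi,0),\ \ V(\gamma_2)-(\xi,0)\big)
$$

for every small $\xi\in\mathbb R^2$. The two components sum to $V_*$, so the corresponding path is admissible, and its cut point is $q+\xi$. Thus $q$ is an interior point of $\mathcal B'$, a contradiction. ∎

## 4 Conclusion

The envelope theorem of [1] has been proved for planar curves with any length, any positive curvature bound, and any end locations and directions. Inequality (2) reduces arbitrary curves to finite chains of arcs and segments. The two bases in Eq. (1) then give the three-piece normal forms, and one prolongation argument and one rank computation give the five-piece classes. The classes are those of [1], so the rectangular patches and the mesh refinement algorithm built on them there need no change.
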